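# On Relaxations and Branch-and-Cut for Random Geometric Steiner Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact codes for the Euclidean and the rectilinear Steiner problem concatenate full Steiner trees by means of a linear relaxation of the spanning tree problem in hypergraphs. On random points, its observed gap is about 0.01%. We prove that for $n$ uniformly random points in a square, the relative gap stays above a positive constant.

The same is true for every strengthening of the relaxation that is compatible with substituting literals for variables, unless it refutes all unsatisfiable CNF formulas. This covers any fixed number of rounds of split cuts on top of any fixed Lasserre level. If $\mathcal P\neq\mathcal{NP}$, it covers every polynomial-time strengthening with that compatibility. Branch-and-cut with such bounds, branching on boundedly many variables at a time, needs $2^{\Omega(n)}$ nodes.

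These results hold with probability $1-e^{-\Omega(n)}$, provided that full Steiner trees are discarded beforehand only for reasons that remain valid when distant terminals are added.

**Keywords:** Steiner problem; Relaxation; Branch-and-cut; Probabilistic analysis

## 1 Introduction

A geometric Steiner problem asks for a shortest network, a Steiner minimal tree (SMT), that joins given terminals in the plane. The standard exact method [18] first generates a list of full Steiner trees (FSTs). It then selects a cheapest spanning tree in the hypergraph formed by their terminal sets, using branch-and-cut on Warme's relaxation $LP_{FST}$ [17].

Polzin and Vahdati Daneshmand [16] showed that this relaxation is equivalent to its directed versions and stronger than the directed cut relaxation in graphs. For random instances with 1000 terminals they measured an average gap of about 0.01%, and at most 13 branch-and-cut nodes. Yet they also report that the method took months on an instance with 10000 terminals. This raises three questions:

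- Does the gap vanish on large random instances?
- If it does not, can stronger cutting planes remove it?
- Does the search tree stay small?

Worst-case results do not decide these questions. In general graphs, the integrality gap of the relaxation is at least $8/7$ (an example of Skutella, see [11]) and at most $\ln 4$ [10].

The closest earlier work concerns the traveling salesman problem. Frieze and Pegden [7] separated the Held–Karp bound from the optimum on random points and deduced nearly exponential lower bounds for branch-and-bound. Pegden and Sevekari [14] extended the separation to comb inequalities of bounded size. Frieze and Pegden [8] also showed that polynomial-time "scalefree" heuristics are not asymptotically optimal unless $\mathcal P=\mathcal{NP}$. Like these papers and the earlier one of Bern [3], we use the fact that a random point set contains many approximate copies of any fixed configuration.

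In this paper, we answer all three questions in the negative, in both metrics. We treat a whole class of strengthenings at once: every monotone strengthening (Section 2) that fails on a single unsatisfiable formula leaves a constant relative gap on almost all Steiner instances. With branching on boundedly many variables at a time, it also leads to exponentially many nodes. The list of FSTs is assumed to be robust (Section 1.1). Some such assumption is needed, since a list consisting of the FSTs of one SMT has no gap.

Section 2 states the result. In Section 3, we map the linear relaxation of an arbitrary formula into the spanning tree relaxation of a planar hypergraph. Every variable of the hypergraph is a literal of the formula. This is possible without crossover gadgets because a clause is represented by a cycle that runs across all variables. In Section 4, we realize the hypergraph in the plane by dense rows of terminals that end at triangular and square junctions. This device goes back to Garey, Graham and Johnson [9], and the word "cable" is from Bartlmae [2]. Section 5 completes the proof.

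### 1.1 Definitions

Throughout, $\|\cdot\|$ is either the Euclidean or the rectilinear norm, and all lengths, distances and balls refer to it. Trees are drawn with straight edges, and Steiner points have degree at least 3. The length of an SMT for a finite set $R$ is $\mathrm{smt}(R)$. We often use that no connected union of segments and arcs containing $R$ is shorter. In particular, an SMT does not intersect itself. Splitting an SMT at its terminals gives its **full components**, which are FSTs.

For a hypergraph $H=(W,E)$, let $P(H)$ be the set of all $x\in[0,1]^E$ with

$$\sum_{e\in E}(|e|-1)\,x_e=|W|-1,\tag{1.1}$$

$$\sum_{e\in E}(|e\cap S|-1)^+\,x_e\le |S|-1\qquad(\emptyset\ne S\subseteq W).\tag{1.2}$$

The 0/1 points of $P(H)$ are the spanning trees of $H$ [17].

A **list** $F$ is a finite set of FSTs on subsets of $R$. We identify FSTs that have the same terminals and the same length $c_T$, and write $P(F)$ for $P((R,F))$. The relaxation $LP_{FST}$ minimizes $c\cdot X$ over $P(F)$.

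A list $F$ is **$d$-robust** if every finite $R'\supseteq R$ has an SMT with the following property: each full component whose terminals are all at distance more than $d$ from $R'\setminus R$ belongs to $F$. The condition becomes weaker as $d$ grows. Taking $R'=R$ shows that $F$ contains the components of an SMT of $R$.

**Example 1** The list of all full SMTs on subsets of $R$ is $0$-robust. It remains so if we discard FSTs that have a terminal inside the lune of an edge, or an edge longer than the corresponding bottleneck Steiner distance. Additional terminals cannot cure these defects.

The list remains $d$-robust if we also apply any test, however expensive, that looks only within distance $d$ of the terminals of an FST and never rejects a full component of an SMT.

## 2 Strengthened Relaxations and Branch-and-Cut

A **literal map** is a map $\sigma:[0,1]^I\to[0,1]^J$ in which every coordinate of $\sigma(y)$ is one of $0$, $1$, $y_i$ and $1-y_i$. A **strengthening** $\mathcal S$ assigns to every polytope $P$ in a unit cube a set $\mathcal S(P)\subseteq P$ that contains all 0/1 points of $P$. It is **monotone** if, for every literal map $\sigma$,

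$$\sigma(P)\subseteq P'\quad\Longrightarrow\quad\sigma(\mathcal S(P))\subseteq\mathcal S(P').$$

Similar axioms for cutting plane operators were used by Pokutta and Schulz [15].

Formulas are in conjunctive normal form, with distinct variables in each clause. For a formula $\Phi$, let $Q_\Phi$ be the set of points of the unit cube at which the literals of each clause sum to at least 1. We call $\mathcal S$ **incomplete** if $\mathcal S(Q_\Phi)\neq\emptyset$ for some unsatisfiable $\Phi$.

A **branch-and-cut tree of type $(\mathcal S,r,\alpha)$** is a finite binary tree whose nodes carry polytopes, with $P(F)$ at the root. The children of a node with polytope $P$ carry $P\cap\{\pi\cdot X\le\pi_0\}$ and $P\cap\{\pi\cdot X\ge\pi_0+1\}$. Here $\pi$ and $\pi_0$ are integral, and $\pi$ has at most $r$ nonzero entries. At a leaf, either $P$ has no 0/1 point, or

$$\mathcal S\big(P\cap\{c\cdot X\le(1-\alpha)\,\mathrm{smt}(R)\}\big)=\emptyset .$$

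So the optimum is known in advance, nodes without spanning trees are recognized for free, and optimality has to be proved only up to the tolerance $\alpha$. Ordinary branching is the case $r=1$. Adding a valid cut on at most $r$ variables is a branching in which one child has no 0/1 point. Such children are not counted below.

**Theorem 1** *Let $\mathcal S$ be a monotone, incomplete strengthening, and let $r\geq1$ be an integer. Let $R$ consist of $n$ independent uniform points in the unit square. There is an $\alpha>0$ such that, for all large $n$, the following holds with probability at least $1-e^{-\alpha n}$, simultaneously for all $(r/\sqrt n)$-robust lists $F$:*

*(I) $\mathcal S(P(F))$ contains a point of cost at most $(1-\alpha)\,\mathrm{smt}(R)$.*

*(II) Every branch-and-cut tree of type $(\mathcal S,r,\alpha)$ has at least $2^{\alpha n}$ leaves that contain a 0/1 point.*

We first check that the usual hierarchies satisfy the hypothesis. For a convex set $K$, the **split closure** $\mathrm{Sp}(K)$ is the intersection, over all integral $\pi$ and $\pi_0$, of the convex hulls of $\{x\in K:\pi\cdot x\notin(\pi_0,\pi_0+1)\}$. No sparsity is required here. The split closure satisfies all Chvátal–Gomory and Gomory mixed-integer cuts.

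The **Lasserre relaxation** $\mathrm{Las}_t(P)$ (see [12]) consists of the points $(\tilde E[x_i])_i$, where $\tilde E$ is a linear functional on polynomials of degree at most $2t+2$, taken modulo $x_i^2=x_i$, such that

- $\tilde E[1]=1$, and $\tilde E[q^2]\ge0$ whenever $\deg q\le t+1$;
- $\tilde E[\ell q^2]\ge0$ whenever $\deg q\le t$ and $\ell$ is affine and nonnegative on $P$.

The next lemma uses a standard example (compare [4, 5, 12]). We include the short proof.

**Lemma 1** *For every $t\ge0$, the strengthening $\mathrm{Sp}^t\circ\mathrm{Las}_t$ is monotone and incomplete.*

**Proof:** A literal map $\sigma$ pulls a split back to a split. It also turns $\tilde E$ into the functional $f\mapsto\tilde E[f\circ\sigma]$. This gives monotonicity.

Let $\Phi$ consist of all $2^N$ clauses of length $N=5t+4$ on $N$ variables. Consider $y\in\{0,\frac12,1\}^N$ with $m\ge4t+4$ entries $\frac12$. Let $\tilde E$ be the expectation when these entries are rounded independently and uniformly.

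The slack of a clause is at least $\frac m2-1-\frac12\sum_{i=1}^m\chi_i$, for suitable independent signs $\chi_i$. Expand a polynomial $q$ of degree at most $t$ in these signs, with coefficients $\hat q_A$. The Cauchy–Schwarz inequality gives

$$\sum_i\tilde E[\chi_iq^2]=2\sum_i\sum_{A\not\ni i}\hat q_A\,\hat q_{A\cup\{i\}}\le2\sqrt{mt}\;\tilde E[q^2].$$

Since $\frac m2-1\ge\sqrt{mt}$, we have $\tilde E[\ell q^2]\ge0$ for every clause slack $\ell$. The same holds for the bounds of the cube, and hence, by Farkas' lemma, for every affine $\ell$ that is nonnegative on $Q_\Phi$. So $y\in\mathrm{Las}_t(Q_\Phi)$.

If $\pi\cdot y$ is not an integer, then $\pi_i$ is odd for some $i$ with $y_i=\frac12$. Rounding this entry both ways writes $y$ as the midpoint of two points at which $\pi$ takes integer values. So each round of the split closure raises the required number of entries $\frac12$ by at most one, and the center of the cube survives $t$ rounds. □

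**Corollary 1** *The conclusions of Theorem 1 hold for $LP_{FST}$ itself, and for $\mathrm{Sp}^t\circ\mathrm{Las}_t$ with any fixed $t$. If $\mathcal P\ne\mathcal{NP}$, they hold for every monotone $\mathcal S$ for which emptiness of $\mathcal S(Q_\Phi)$ can be decided in polynomial time.*

**Proof:** The identity is monotone, and it is incomplete by Lemma 1. If an $\mathcal S$ of the last kind were not incomplete, it would decide satisfiability in polynomial time. □

On the union of the FSTs, the directed cut relaxation, with or without flow-balance constraints, has value at most that of $LP_{FST}$ [16, Lemmas 2–5]. So it inherits the constant gap.

## 3 A Planar Hypergraph for a Formula

Fix an unsatisfiable formula $\Phi$ with $\mathcal S(Q_\Phi)\ne\emptyset$. It has no empty clause, so it has $m\ge2$ clauses. Introduce $r+1$ new **special** variables and add all of them, unnegated, to every clause. Call the result $\Psi$ and its variables $y_1,\dots,y_N$. Then:

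- every satisfying assignment of $\Psi$ sets a special variable to 1;
- every assignment of at most $r$ variables extends to a satisfying one.

The hypergraph $H=(W,E)$ has a root $w_0$ and vertices $v_{j,i}$ for $1\le j\le m$ and $i\in\mathbb Z_N$. The vertices with first index $j$ form **row** $j$. We put $v_{0,i}=w_0$. Each hyperedge $e$ has one **tail**, and its other vertices are **heads**. It also has a **label** $x_e$, which is a literal.

For each variable $y_i$ we form a sequence of hyperedges, **wire** $i$, whose labels alternate between $y_i$ and $1-y_i$. For $j=1,\dots,m$ in turn, the wire receives two consecutive hyperedges $a_{j,i}$ and $b_{j,i}$, both with head $v_{j,i}$:

- The tail of $b_{j,i}$ is $v_{j,i+1}$.
- If $y_i$ does not occur in clause $j$, the tail of $a_{j,i}$ is also $v_{j,i+1}$.
- If $y_i$ occurs in clause $j$, the tail of $a_{j,i}$ is $v_{j-1,i}$, and its label must be the literal that occurs. For $j=1$ we start the alternation accordingly. For $j>1$ we insert, if necessary, a **filler** with tail $v_{j-1,i}$ just before $a_{j,i}$.

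Finally, any two consecutive hyperedges of a wire get a new common head, called a **link**. Let $L$ be the set of links.

Every hyperedge has 3 or 4 vertices, and every wire has at least four hyperedges. Every vertex other than $w_0$ is a head of exactly two hyperedges, and their labels are complementary. We write $x(y)$ for the vector of labels.

**Lemma 2** *The incidence graph of $H$ is planar, with $w_0$ on the outer face.*

**Proof:** Draw the wires as vertical paths on a cylinder, with $w_0$ as its upper rim. Put $v_{1,i},\dots,v_{m,i}$ in a column between wires $i-1$ and $i$. The edges between a wire and a neighboring column respect the vertical order, so they do not cross. □

**Lemma 3** *Let $H^M$ consist of $M$ copies of $H$ with their roots identified. If $y^1,\dots,y^M\in Q_\Psi$, then $x=(x(y^1),\dots,x(y^M))$ lies in $P(H^M)$.*

**Proof:** Let $\Delta^-(S)$ be the set of hyperedges with the tail outside $S$ and a head in $S$. Counting heads, as in [16, Lemma 3], gives

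$$\sum_e(|e\cap S|-1)^+x_e=|S\setminus\{w_0\}|-x(\Delta^-(S)).$$

This proves (1.1), and it proves (1.2) when $w_0\in S$. If $w_0\notin S$, we need $x(\Delta^-(S))\ge1$. Consider a copy that meets $S$.

If $S$ contains only links of this copy, both hyperedges at such a link belong to $\Delta^-(S)$. Otherwise let $j$ be the first row that meets $S$. There are two cases:

(I) $S$ contains the whole row. Then $a_{j,i}\in\Delta^-(S)$ for every variable $y_i$ of clause $j$. The labels of these hyperedges sum to at least 1.

(II) There is an $i$ with $v_{j,i}\in S$ and $v_{j,i+1}\notin S$. Then $a_{j,i}$ and $b_{j,i}$ both belong to $\Delta^-(S)$. □

In particular, a satisfying assignment selects a spanning tree of $H$, in which every link has degree one.

We now assign weights. Let $\gamma=1/100$. On the wire of each special variable $y_i$, **mark** one hyperedge with label $y_i$. A **piece** is a pair $(A,e)$ with $A\subseteq e$ and $|A|\ge2$. Its weight is

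$$|A|-1+2\gamma\,|A\cap L|+\begin{cases}2\gamma&\text{if }A\neq e,\\ \gamma&\text{if $A=e$ and $e$ is marked,}\\ 0&\text{otherwise.}\end{cases}$$

Let $c_e$ be the weight of $(e,e)$, and put $c_0=|W|-1+2\gamma|L|$. For every $y$,

$$\sum_ec_e\,x_e(y)=c_0+\gamma\sum_{i\text{ special}}y_i.\tag{2}$$

**Lemma 4**

*(a) Pieces that form a spanning tree on $W$ have total weight at least $c_0+\gamma$.*

*(b) Let $D$ be the tree selected by a satisfying assignment, and let $e\in D$. Consider pieces that form a spanning tree on the $|e|$ components of $D-e$, each piece having its vertices in distinct components. Then either $(e,e)$ is the only piece, or the total weight is at least $c_e+\gamma$.*

**Proof:** (a) The numbers $|A|-1$ sum to $|W|-1$, and every link is covered. So a total weight below $c_0+\gamma$ forces all pieces to be whole unmarked hyperedges, with every link covered exactly once.

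The chosen hyperedges then alternate along each wire. Hence they are selected by an assignment, in which all special variables are 0. This assignment violates some clause $j$. For every $i$, the selected hyperedge with head $v_{j,i}$ then has tail $v_{j,i+1}$. These hyperedges form a cycle, a contradiction.

(b) The numbers $|A|-1$ sum to $|e|-1$. Each link of $e$ is a component by itself, so it is covered. If some piece is not a whole hyperedge, or contains a link outside $e$, the total weight is at least

$$|e|-1+2\gamma|e\cap L|+2\gamma\ge c_e+\gamma.$$

Suppose neither happens. If $e$ is not chosen, its neighbors on the wire must be. One of them has a link outside $e$, because the wire has at least four hyperedges. So $e$ is chosen, and the count leaves room for nothing else. □

## 4 Realization in the Plane

### 4.1 The layout

By Lemma 2, the incidence graph has a polygonal plane drawing in which $w_0$ is the boundary of a square, the **ring**, that encloses everything else. Let $o_e$ be the point representing $e$. Each edge at $o_e$ begins with a **radial segment**, followed by a second segment, its **neck**. After rerouting near the points $o_e$, we may assume:

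- the radial segments at $o_e$ make equal angles (Euclidean case) or follow distinct coordinate half-axes (rectilinear case);
- no neck is parallel to an axis.

Put $\rho_e=c_e/|e|$, except that $\rho_e=c_e/(4\cos15^\circ)$ in the Euclidean case with $|e|=4$. Magnify the drawing by a large factor. Then delete the open ball of radius $\rho_e$ around each $o_e$, and call the deleted part of the drawing the **star** of $e$. What remains has one connected component for each $w\in W$, its **cable**.

**Lemma 5** *The free ends of the radial segments of $e$ can be joined by a tree of length $c_e$. A tree that meets the remaining radial segments belonging to a set $A\subseteq e$, $|A|\geq2$, is at least as long as the weight of $(A,e)$.*

**Proof:** Write $k=|e|$, $j=|A|$ and $\rho=\rho_e$. For $j<k$ the weight is at most $j-1+0.06$. Note that $c_e\ge k-1$.

In the rectilinear case, the star has length $k\rho=c_e$. The width and height of a tree meeting $j$ of the segments sum to at least $j\rho$. For $j<k$ this is at least $j-1+\frac14$.

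In the Euclidean case, let the tree meet the segments at points $p_l$, with $o_e$ as the origin. Suppose that unit vectors $f_l$ sum to zero, and that the $f_l$ on one side of any edge of the tree have a sum of norm at most 1. Summing over the edges shows that the length is at least $\sum_l\langle f_l,p_l\rangle$.

For $k=3$, the radial directions give the bound $3\rho=c_e$, which the star attains. Two segments are at distance $\sqrt3\rho>1.15$.

For $k=4$ we have $\rho>0.776$, and there are three cases:

- Two segments are at distance at least $\sqrt2\rho>1.09$.
- For three segments, in directions $0^\circ,\pm90^\circ$, take the $f_l$ in directions $0^\circ,\pm120^\circ$. This gives $(1+\sqrt3)\rho>2.12$.
- A tree on four points has one of three topologies, possibly degenerate. If it pairs opposite points, its length is at least $4\rho>c_e$. Otherwise let the pairs have directions $\pm45^\circ$ and $\pm135^\circ$, and take the $f_l$ in directions $\pm60^\circ$ and $\pm120^\circ$. This gives $4\rho\cos15^\circ=c_e$, which the usual SMT of a square attains. □

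Put $\Gamma=1+\sum_ec_e$. We choose the magnification so large that the following hold.

**(L1)** Different cables are at distance at least 1.

**(L2)** Each $o_e$ is the center of a ball, its **core**, that contains the star and is at distance at least 2 from all of the drawing except the radial segments of $e$. Moreover, a set of diameter at most $\Gamma$ lies in a core if it comes within distance 1 of parts of the drawing belonging to two different vertices of $H$.

**(L3)** Each neck contains a **unit segment**, of length 1, at distance at least 2 from all other segments.

Let $\Omega$ be a square that contains the ring at distance at least 1 from its boundary. From now on, constants in $O(\cdot)$ depend only on this layout, and $\varepsilon>0$ is sufficiently small in terms of it.

Divide every segment of every cable into equal parts of length between $\varepsilon/2$ and $\varepsilon$. Call the endpoints of the parts **nominal points**. We say that $R$ has a **copy in $\Omega$** if $R\cap\Omega$ consists of exactly one point within distance $\varepsilon^2$ of each nominal point. Outside $\Omega$, the set $R$ is arbitrary.

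We also need some supersets of $R$. To **fill** a set $D\subseteq E$, put back the stars of its hyperedges, and add terminals along them with spacing at most $\varepsilon$. Call the new terminal set $R_D$. Cables joined by stars now count as one cable.

Let $R_C$ be the set of terminals belonging to a cable $C$. Every point of $C$ is within distance $\varepsilon$ of $R_C$. Any two points of $R_C$ are therefore joined by a sequence in $R_C$ with steps of length at most $2\varepsilon$.

### 4.2 Steiner minimal trees near a copy

**Lemma 6** *Let $\mathcal T$ be an SMT, $z$ a terminal and $x$ a point of $\mathcal T$ with $\|x-z\|\le\eta$. Then every point on the path from $z$ to $x$ in $\mathcal T$ is at distance less than $60\eta$ from some terminal.*

**Proof:** The part of any edge that lies on the path has length at most $\eta$. Otherwise we could exchange it for the segment $xz$.

Suppose that the open ball of radius $\rho=60\eta$ around a point $p$ of the path contains no terminal. The part of $\mathcal T$ in this ball could be exchanged for the boundary of the ball, so its length is at most $8\rho$. Hence some generic concentric sphere of radius between $\rho/2$ and $\rho$ meets $\mathcal T$ in at most 16 points.

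Inside this sphere, $\mathcal T$ is a forest with at most 16 leaves and no vertices of degree two. So it has at most 29 edges there. The path from $p$ to $z$ cannot then reach the sphere, whose radius exceeds $30\eta$. □

For the next two lemmas, let $R$ have a copy in $\Omega$, let $D\subseteq E$, and let $\mathcal T$ be any SMT of $R_D$.

For a cable $C$, let $K_C$ be the smallest connected subset of $\mathcal T$ containing all points of $\mathcal T$ within distance $2\varepsilon$ of $R_C$. Apply Lemma 6 with $\eta=2\varepsilon$. Each path in question starts in $R_C$ and all other terminals are far away, so by continuity it stays within distance $120\varepsilon$ of $R_C$. The union of these paths is connected. Therefore $K_C$ lies within distance $\delta=121\varepsilon$ of $C$, and the trees $K_C$ are disjoint.

The rest of $\mathcal T$ does not meet the ring. We call the closures of its components inside the ring **bridges**.

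**Lemma 7**

*(a) If $E'\subseteq E$ connects all cables, the bridges have total length at most $\sum_{e\in E'}c_e+O(\varepsilon)$.*

*(b) Each bridge lies in the core of some $e\notin D$ and defines a piece $(A,e)$. Its length is at least the weight of this piece minus $O(\varepsilon)$. These pieces form a spanning tree on the cables.*

**Proof:** For (a), exchange the bridges for the trees of Lemma 5, joined to nearby terminals.

A bridge contains no terminal. Since $\mathcal T$ is a tree whose leaves are terminals, each bridge meets at least two of the trees $K_C$, and meets each in at most one point. A path in $\mathcal T$ from an inner cable to the tree of the ring reaches that tree before it can leave the ring. So the bridges form a spanning tree on the cables.

By (a) with $E'=E$, each bridge has length at most $\Gamma$. By (L2), it lies in the core of some $e$. This $e$ is not filled, since a filled core meets only one cable. The ends of the bridge lie within distance $\delta$ of distinct radial segments of $e$. These segments define $A$, and Lemma 5 bounds the length. □

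**Lemma 8** *Let $e\notin D$, and consider a neck of $e$, on the cable $C$. All but $O(1)$ of the terminals $z$ along its unit segment have the following property. The terminal $z$ has degree two in $\mathcal T$ and splits $K_C$ into two subtrees. One of them, the **arm**, contains exactly the terminals from $z$ to the free end of the radial segment, and all points of $K_C$ near that segment.*

**Proof:** Write the unit segment as $\{tu:0\le t\le1\}$ with $\|u\|=1$. Choose a linear functional $\lambda$ with $\lambda(u)=1$ and $|\lambda(v)|\le\|v\|$ for all $v$. Let

$$\Pi=\{tu+v:\ 0\le t\le1,\ \lambda(v)=0,\ \|v\|\le3\delta\}.$$

By (L2), (L3) and Lemma 7, all of $\mathcal T\cap\Pi$ belongs to $K_C$, and $\mathcal T$ leaves $\Pi$ only through its two short sides. Exchange $\mathcal T\cap\Pi$ for these sides and a path through the terminals in $\Pi$. This shows that its length is at most $1+O(\varepsilon)$.

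On the other hand, $K_C$ meets every level $\lambda=t$ of $\Pi$, since the neck leads to a dead end of $C$. So the length of $\mathcal T\cap\Pi$ over any interval of levels is at least the length of the interval. Call the difference the excess. The total excess is $O(\varepsilon)$.

Let $h$ be the nominal spacing on the neck. Let $z_i$ be the terminals along it, with nominal levels $t_i$, and fix a small constant $\theta>0$. For all but $O(1)$ indices $i$, the interval $[t_i-\frac74h,\,t_i+\frac74h]$ lies in $[0,1]$ and has excess at most $\theta h$. Fix such an $i$.

Within this interval, the levels met more than once have measure at most $\theta h$. So on each side of $t_i$, at distance between $\frac54h$ and $\frac74h$, there is a level met in exactly one point. Between these two levels, $\mathcal T\cap\Pi$ consists of a path joining the two points, together with branches of total length at most $\theta h$. The branches lead to $z_{i-1},z_i,z_{i+1}$.

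Let $p_{-1},p_0,p_1$ be the points of the path where these three terminals are attached. They occur in this order, since otherwise the excess would exceed $\theta h$. By optimality, $p_0$ minimizes the sum of the distances to $p_{-1}$, $z_i$ and $p_1$. Moreover,

$$\|p_{\pm1}-(z_i\pm hu)\|\le\theta h+2\varepsilon^2.$$

For small $\theta$, the unique minimizer is $z_i$. In the Euclidean case, the angle at $z_i$ exceeds $120^\circ$. In the rectilinear case, $z_i$ is the coordinatewise median, as both coordinates of $u$ are nonzero.

Thus $z_i$ lies on the path and has degree two. The two single crossings show that it splits $K_C$ as claimed. □

## 5 Random Instances

We first transfer Lemma 3 from the hypergraph $H$ to the FSTs.

**Lemma 9** *Suppose that $R$ has copies, scaled by a factor $s$, in $M$ squares with disjoint interiors. Let $F$ be $s$-robust. Then there is a literal map $\sigma:([0,1]^N)^M\to[0,1]^F$ such that every $y=(y^1,\dots,y^M)\in Q_\Psi^M$ satisfies $\sigma(y)\in P(F)$ and*

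$$c\cdot\sigma(y)\le\mathrm{smt}(R)+s\gamma\sum_{\mu=1}^M\Big(\sum_{i\text{ special}}y^\mu_i-\frac12\Big).\tag{3}$$

**Proof:** We may assume $s=1$. Let $\mathcal T$ be an SMT of $R$ whose full components lie in $F$.

I) *Two states for each hyperedge.* Consider a hyperedge $e$ in one copy, and $b\in\{0,1\}$. Choose a satisfying assignment of $\Psi$ with $x_e=b$. In this copy, fill all selected hyperedges other than $e$. Let $\mathcal T_e^b$ be the SMT that robustness provides for the resulting superset of $R$.

For $b=0$, the copy has only one cable, so it has no bridge. For $b=1$, Lemma 7(a) bounds the total length of its bridges by $c_e+O(\varepsilon)$. By Lemmas 7(b) and 4(b), there is exactly one bridge, and its piece is $(e,e)$.

On each neck of $e$, choose a **cut terminal** that has the property of Lemma 8 in all three trees $\mathcal T$, $\mathcal T_e^0$ and $\mathcal T_e^1$. This is possible because the unit segment carries at least $1/\varepsilon-1$ terminals. Let $Z_e$ be the set of terminals of the $|e|$ arms.

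Let $F_e^0$ be the union of the arms in $\mathcal T_e^0$. Let $F_e^1$ be the union of the arms and the bridge in $\mathcal T_e^1$. Each is attached to the rest of its tree only at cut terminals, so each is a union of full components. By optimality, $F_e^1$ is an SMT of $Z_e$, and $F_e^0$ consists of an SMT for the terminals of each arm. By (L2), $Z_e$ is at distance more than 1 from the added terminals. So all these components belong to $F$.

II) *The map.* Remove from $\mathcal T$ all arms and bridges of all copies, keeping the cut terminals. The remaining forest $F^*$ is a union of full components of $\mathcal T$. It has one tree for each inner cable of each copy. It has exactly one further tree, because the interior of a copy is attached to the outside only through the connected tree $K_C$ of its ring. So the trees of $F^*$ correspond to the vertices of $H^M$, and the cut terminals of $e$ lie in the trees of the vertices of $e$.

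Identify forests with the incidence vectors of their full components, and put

$$\sigma(y)=F^*+\sum_e\big(x_eF_e^1+(1-x_e)F_e^0\big),$$

where $e$ runs over the hyperedges of $H^M$ and $x_e$ is its label. The sets $Z_e$ are disjoint, and an FST of $F^*$ has at most one terminal in each of them. So an FST occurs in at most one of the summands, and $\sigma$ is a literal map.

III) *Feasibility.* Let $X=\sigma(y)$ and $\emptyset\neq S\subseteq R$. For a forest $G$ of FSTs with terminal set $U$, put

$$\chi(G)=|S\cap U|-\sum_{T\in G}(|T\cap S|-1)^+.$$

This is the number of components of the hypergraph forest obtained by restricting $G$ to $S\cap U$. So it is at least the number of trees of $G$ that meet $S$.

Let $k_e$ be the number of cut terminals of $e$ in $S$. The cut terminals are exactly the terminals shared by $F^*$ and the sets $Z_e$. Hence

$$|S|-\sum_T(|T\cap S|-1)^+X_T=\chi(F^*)+\sum_e\big(x_e\chi(F_e^1)+(1-x_e)\chi(F_e^0)-k_e\big).\tag{4}$$

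Let $S^*$ be the set of vertices of $H^M$ whose trees meet $S$. If $S^*$ is empty, all $k_e$ vanish and some $Z_e$ meets $S$, so (4) is at least 1. Otherwise we use

$$\chi(F^*)\ge|S^*|,\qquad\chi(F_e^0)\ge k_e,\qquad\chi(F_e^1)\ge\min(1,k_e),\qquad k_e\le|e\cap S^*|.$$

They show that (4) is at least $|S^*|-\sum_e(|e\cap S^*|-1)^+x_e$, which is at least 1 by Lemma 3. This proves (1.2). For $S=R$, all these estimates are equalities, which proves (1.1).

IV) *Cost.* Let $\ell_e$ be the total length of the arms of $e$ in $\mathcal T$. By optimality and Lemma 5, the length of $F_e^0$ is at most $\ell_e$, and that of $F_e^1$ is at most $\ell_e+c_e+O(\varepsilon)$.

By Lemmas 7(b) and 4(a), the bridges of $\mathcal T$ in each copy have total length at least $c_0+\gamma-O(\varepsilon)$. By (2), copy $\mu$ therefore contributes at most

$$\gamma\sum_{i\text{ special}}y_i^\mu-\gamma+O(\varepsilon)$$

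to $c\cdot\sigma(y)-\mathrm{smt}(R)$. For small $\varepsilon$, this gives (3). □

**Proof of Theorem 1:** Fix $\varepsilon$ small enough for the lemmas above.

*Many copies.* Let $\Lambda$ be the side length of $\Omega$. Divide the unit square into $k^2$ equal cells, where $k=\lfloor\sqrt n/(r\Lambda)\rfloor$. Each cell is a translate of $\Omega$ scaled by $s=1/(k\Lambda)\ge r/\sqrt n$.

Let $q$ be the number of nominal points. The balls of radius $\varepsilon^2$ around them are disjoint. Let $a$ be the fraction of $\Omega$ covered by one of them. A cell holds a copy with probability

$$\frac{n!}{(n-q)!}\Big(\frac a{k^2}\Big)^q\Big(1-\frac1{k^2}\Big)^{n-q},$$

which has a positive limit. So the number $M$ of cells holding a copy has expectation $\Theta(n)$.

Moving one point changes $M$ by at most 2. The bounded differences inequality [13] gives $\Pr[M\le\mathbb EM-t]\le e^{-t^2/(2n)}$. Hence $M\ge\beta n$ with probability at least $1-e^{-\beta n}$, for some constant $\beta>0$. Assume that this event occurs.

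Since $\mathrm{smt}(R)=O(\sqrt n)$ for any $n$ points in the unit square, we can fix $\alpha>0$ so small that

$$s\gamma M/4\ge\alpha\,\mathrm{smt}(R).$$

Every $(r/\sqrt n)$-robust list is $s$-robust. So Lemma 9 provides a map $\sigma$.

*Cheap points.* A **commitment** fixes a satisfying assignment of $\Psi$ in some of the copies. Suppose that it involves $g\le M/(4r+4)$ copies. For $y\in Q_\Phi$, define $\tau(y)$ by applying $\sigma$ to the following point:

- committed copies receive their assignments;
- every other copy receives the same vector $y$, with all special variables set to 0.

Then $\tau$ is a literal map and $\tau(Q_\Phi)\subseteq P(F)$. By (3),

$$c\cdot\tau(y)\le\mathrm{smt}(R)+s\gamma\big(g(r+1)-M/2\big)\le(1-\alpha)\,\mathrm{smt}(R).\tag{5}$$

For the empty commitment, monotonicity shows that $\mathcal S(P(F))$ contains the nonempty set $\tau(\mathcal S(Q_\Phi))$. This proves (I).

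*The search tree.* A commitment defines a face of the cube $([0,1]^N)^M$. Say that it **fits** a node if $\sigma$ maps this whole face to points satisfying all branching constraints of the node. The empty commitment fits the root.

If a commitment fits a node, the node contains a 0/1 point: give the remaining copies satisfying assignments. If the commitment involves at most $M/(4r+4)$ copies, then the node is not a leaf. Indeed, by (5), $\tau$ maps $Q_\Phi$ into the part of the node's polytope of cost at most $(1-\alpha)\,\mathrm{smt}(R)$. By monotonicity, $\mathcal S$ of this part is nonempty.

Consider the branching at such a node. The affine function $\pi\cdot\sigma(y)$ depends on at most $r$ variables and is integral at the vertices of the face. There are two cases:

- All vertices satisfy the same side of the disjunction. Then the commitment fits that child.
- Two vertices satisfy opposite sides. For each of them, extend its values on the relevant variables to satisfying assignments of the uncommitted copies that contain these variables. This is possible by the choice of $\Psi$. Each child is then fitted by a commitment with at most $r$ additional copies.

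The tree is finite. So, however we descend by these rules, the second case occurs at least $\lfloor M/(4r(r+1))\rfloor$ times before a leaf can be reached. This yields $2^{\lfloor M/(4r(r+1))\rfloor}$ disjoint subtrees whose roots contain 0/1 points. Each has a leaf containing a 0/1 point. After decreasing $\alpha$ if necessary, (II) follows. □

## 6 Concluding Remarks

For robust lists, the small gaps measured on random instances do not tend to zero. A monotone strengthening can remove them only if it refutes every unsatisfiable formula. In the rectilinear case, branch-and-cut of the type considered here is therefore asymptotically slower on almost all instances than the $2^{O(\sqrt n\log n)}$ algorithm of [6] is in the worst case.

The result has limits. The constant $\alpha$ obtained from the proof is extremely small, so it does not predict the observed gap or the running time for a particular $n$. Nor is Theorem 1 an average-case hardness result for the Steiner problem. The copies have constant size, and an algorithm that separates them and solves each by itself is not hindered by them.

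Branching on dense disjunctions is outside the model, as are reductions that destroy robustness. The faster program in the experiments of [16] relies on reduction and partitioning methods, and our lower bound does not cover these in general. Whether such methods solve random instances in expected polynomial time is not decided here.
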